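# RATES OF CONVERGENCE IN $L^q$ FOR THE OPTIMAL TRANSFORMATIONS OF TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

Burman proved that spline estimates of the Breiman–Friedman optimal transformations converge in $L^2$ at the univariate rate $n^{-p/(2p+1)}$. We ask how far this extends to stronger norms. For two variables with marginal densities bounded above and below, $p$-smooth optimal transformations and a given spectral gap, we find the minimax exponent in $L^q$ for all $p>0$ and $2\le q\le\infty$. If the joint densities have a common bound, it is the univariate exponent. If no common bound is imposed, it is
$$\min\Big\{\frac p{2p+1},\ \frac{p(p+1/q)}{p+1/q^*}\Big\},$$
where $q^*$ is an explicit function of the bounds on the two leading eigenvalues. In this second case, for every $p$ and every $q>q^*$, the spline estimate with the usual number of knots misses the univariate rate by a power of $n$ in the worst case.

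*Key words and phrases.* ACE algorithm, maximal correlation, minimax lower bound, spectral gap, splines, supremum norm.

## 1. Introduction.

Breiman and Friedman (1985) proposed to transform a response and its predictors so that an additive regression fits as well as possible. With one predictor $X$, the problem is to minimize $E\{h(Y)-\phi(X)\}^2$ over centered functions with $Eh^2(Y)=1$. The minimizers $(h^*,\phi^*)$ are the optimal transformations, and $h^*$ is an eigenfunction of $Uh=E[E\{h(Y)\mid X\}\mid Y]$ for its largest eigenvalue $\lambda_1$ on centered functions.

Koyak (1990) proved that sieve estimates are consistent. Burman (1991) showed, for any number of predictors, that spline estimates have $L^2$ error $O_P(n^{-r})$, $r=p/(2p+1)$, when the optimal transformations have smoothness $p$. His theorem asks for no smoothness of the joint density or of the other eigenfunctions, and it concerns only the $L^2$ norm. In univariate regression the same exponent holds in every $L^q$ norm, including the supremum norm [Stone (1982)]. Since estimated transformations are usually read from a plot, one would like to know whether the analogy goes that far.

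We show that it does not, and we find where it stops. Suppose that the marginal densities are bounded above and below, that $\lambda_1\ge\rho_1^2$, and that the other eigenvalues are at most $\rho_2^2$, where $0<\rho_2<\rho_1<1$. Define
$$\alpha=\frac1{q^*}=\frac12\left\{1-\frac{\operatorname{arccosh}(\rho_1/\rho_2)}{\operatorname{arccosh}(1/\rho_2)}\right\}\in\Big(0,\frac12\Big).\tag{1.1}$$
If the joint densities are bounded but have no common bound, the minimax exponent in the supremum norm is
$$\min\Big\{\frac p{2p+1},\ \frac{p^2}{p+\alpha}\Big\}.$$
Thus for $2p^2<\alpha$ no estimate attains the univariate rate, and the exponent depends on the eigenvalues. For $p\ge1/2$ the univariate rate is attained in every norm by a version of the alternating conditional expectation (ACE) algorithm. Burman's estimate, with his choice of knots, does not attain it uniformly in $L^q$ for any $q>q^*$, however large $p$ is. We also find the exponent when the bound on the joint density is a given power of $n$.

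We mention some related work. Gobet, Hoffmann and Reiß (2004) and Christensen (2017) obtain $L^2$-type rates for sieve estimates of eigenfunctions of conditional expectation operators, and Huang and Xu (2019) study optimal transformations on finite alphabets. Rates in stronger norms are known for instrumental regression [Chen and Christensen (2013)], weighted Laplace operators [Chaubet and Divol (2025)] and functional principal components [Holzmann and Wilk (2026)]. In these results the size of a fixed spectral gap does not affect the exponent.

Three of our tools have precedents. Lemma 5.1 is a relative of the Stroock–Varopoulos inequality [see Mossel, Oleszkiewicz and Sen (2013)]. Its proof follows the symmetrization and convexity argument by which Gouëzel, Mathéus and Maucourant (2015), sharpening an inequality of Ledrappier, bounded the entropy of a random walk. The lower bound uses random signs on cells finer than $1/n$, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), with a percolation argument in the spirit of Abbe and Boix-Adserà (2020). Power iteration on fresh batches of data is studied by Hardt and Price (2014).

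Section 2 lists the assumptions and Section 3 states the main results. Section 4 reduces the upper bound to two auxiliary theorems, which are proved in Section 5. Section 6a constructs the densities used for the negative results, and Sections 6b and 6c prove those results.

## 2. Assumptions and basic facts.

We observe $n$ independent copies of $(Y,X)$, which has distribution $F$ and density $f$ on $[0,1]^2$. Norms $\|\cdot\|_q$ are taken with respect to the marginal distributions, and $\|\cdot\|=\|\cdot\|_2$. Let $M$ be the eigenspace of $U$ for $\lambda_1$. The optimal transformations of $Y$ are its unit vectors. We do not assume that $\dim M=1$, so, following Burman, we use the loss
$$d_q(\hat h)=\inf\{\|\hat h-h^*\|_q:\ h^*\in M,\ \|h^*\|=1\}.$$

For $p>0$, let $p'$ be the largest integer smaller than $p$, and put
$$\|g\|_{C^p}=\sum_{i\le p'}\|g^{(i)}\|_\infty+\sup_{x\ne y}\frac{|g^{(p')}(x)-g^{(p')}(y)|}{|x-y|^{p-p'}}.$$
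Fix $p>0$, $0<\rho_2<\rho_1<1$, $c_0>0$, $a\ge2$ and $0\le\beta\le\infty$. Let $\mathcal F_n$ be the class of distributions that satisfy the following three assumptions.

**Assumption 1.** The marginal densities lie between $1/a$ and $a$. The joint density is bounded, and $f\le an^\beta$ if $\beta<\infty$.

**Assumption 2.** We have $\rho_1^2\le\lambda_1<1$, and every eigenvalue of $U$ different from $\lambda_1$ is at most $\rho_2^2$.

**Assumption 3.** Every optimal pair satisfies $\|h^*\|_{C^p}\le c_0$ and $\|\phi^*\|_{C^p}\le c_0\|\phi^*\|$.

Each member of $\mathcal F_n$ satisfies all four assumptions of Burman (1991). In particular, $U$ is compact. The case $\beta=0$ is that of a common bound on $f$, and $\beta=\infty$ is that of no common bound.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $F$, and $x\asymp y$ means $cy\le x\le Cy$. Inequalities are asserted for large $n$. The symbols $O_P$ and $o_P$ are uniform over $\mathcal F_n$.

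It is convenient to treat both variables at once. Let $\Omega$ be the disjoint union of two copies of $[0,1]$, and let $\mu$ equal the law of $Y$ on one copy and the law of $X$ on the other. A function of one variable is extended by zero to the other copy. Define
$$(Kg)(x)=E\{g(Y)\mid X=x\},\qquad (Kg)(y)=E\{g(X)\mid Y=y\}.$$
The operator $K$ has a symmetric nonnegative kernel with respect to $\mu$, and $K1=1$.

Put $\rho=\lambda_1^{1/2}$ and $M^+=M\oplus KM$. Then $K/\rho$ is an isometry of $M^+$. Let $Q$ be the orthogonal projection on $M^+$, and let $Q_0$ be the projection on the functions that are constant on each copy. Both commute with $K$, and Assumption 2 gives
$$K=KQ_0+KQ+R,\qquad \|R\|\le\rho_2,\qquad QR=RQ=0.\tag{2.1}$$
By Assumption 3, $\|v\|_\infty\le c_0\|v\|$ on $M^+$. By duality $\|Qg\|\le c_0\|g\|_1$, so $\|Qg\|_\infty\le c_0^2\|g\|_1$. Hence
$$\|(K-R)g\|_\infty\le C\|g\|_1.\tag{2.2}$$

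## 3. The estimates and their rates of convergence.

We consider two estimates.

*The spline estimate.* Fix an integer $\ell\ge p$. Let $\mathcal S$ be the space of $C^{\ell-1}$ splines of degree $\ell$ on $k$ equal subintervals of $[0,1]$. Burman's estimate $(\hat h_k,\hat\phi_k)$ minimizes $\sum_i\{h(Y_i)-\phi(X_i)\}^2$ over $h,\phi\in\mathcal S$ with sample means zero and with $h$ of sample variance one.

*A two-scale estimate.* Let $J$ be the smallest even integer with $J\ge\log^2n$, and let
$$N=\lceil ne^{-\sqrt{\log n}}\rceil,\qquad n_j=\Big\lfloor\frac n{4(J-j+1)^2}\Big\rfloor,\quad 1\le j\le J.$$
Split the sample into batches of sizes $n_1,\dots,n_J$ and a final batch, which has at least $n/2$ observations. Divide each copy of $[0,1]$ into $N$ equal cells. A step function means a function that is constant on these cells.

For odd $j$ and a step function $g$ of $y$, let $\hat K_jg$ be the following step function of $x$. Its value on a cell is the average of $g(Y_i)$ over the observations of batch $j$ with $X_i$ in that cell, or zero if there are none. For even $j$, interchange $X$ and $Y$.

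Let $W$ be a Brownian motion independent of the data, and let $g_0$ be the step function of $y$ with value $W(i/N)$ on the $i$th cell. Let $S_k$ be the Lebesgue projection on piecewise polynomials of degree $p'$ on $k$ equal intervals. We define $\tilde h_k$ to be
$$S_k\hat K_J\cdots\hat K_1g_0,$$
standardized to have mean zero and variance one on the final batch (or zero if that is impossible). Thus the ACE iteration runs on a very fine grid, and smoothing is applied once, at the end.

Let $\psi_n=n^{-r}$ if $q<\infty$, and $\psi_n=(n/\log n)^{-r}$ if $q=\infty$. With $\alpha$ as in (1.1), put
$$\kappa=\min\Big\{\beta,\frac p{p+\alpha}\Big\},\qquad s=p-\kappa\,(\alpha-1/q)_+ .\tag{3.1}$$
The constant $c_*$ below depends only on $p$ and $\rho_1$.

**Theorem 3.1.** *Let $2\le q\le\infty$ and $\varepsilon>0$.*

(a) *If $c_0\ge c_*$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{F\in\mathcal F_n}P_F\big\{d_q(\hat h)\ge\max(c\psi_n,\,n^{-s-\varepsilon})\big\}\ge\frac12,$$
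*where the infimum is over all estimates, possibly randomized.*

(b) *There are randomized estimates $\hat h$ with $d_q(\hat h)=O_P(\psi_n+n^{-s+\varepsilon})$. If $p\ge1/2$ and $k=\lceil\psi_n^{-1/p}\rceil$, then $d_q(\tilde h_k)=O_P(\psi_n)$.*

**Theorem 3.2.** *Let $c_0\ge c_*$, $\beta>0$, $q^*<q\le\infty$ and $k\asymp n^{1/(2p+1)}$. For every $\gamma$ with $0<\gamma<\min(\beta,\,2r,\,1-2r)$, there are $F_n\in\mathcal F_n$ with uniform marginals under which the spline estimate satisfies*
$$P_{F_n}\big\{d_q(\hat h_k)\ge n^{-r+\gamma(1/q^*-1/q)}\big\}\to1 .$$

By Theorem 3.1 the minimax exponent is $\min(r,s)$. When $s>r$ the minimax rate is exactly $\psi_n$. This covers all cases with $\beta=0$, with $q\le q^*$ or with $p\ge1/2$. When $\beta=\infty$ and $q>q^*$, we have $s=p(p+1/q)/(p+\alpha)$. Since $\alpha\to1/2$ as $\rho_2\uparrow\rho_1$, for every $p<1/2$ there is a fixed spectral gap for which the univariate rate is unattainable in the supremum norm.

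For example, $\rho_1=2/7$ and $\rho_2=1/7$ give $q^*=4$. If $p=1/4$ and $\beta=\infty$, the exponent is $1/6$ in $L^2$ and $1/8$ in the supremum norm.

**Remarks.** (a) The mechanism is as follows. Each half step of ACE takes a conditional expectation and divides by $\rho<1$. An error can therefore grow in height while it moves onto smaller and smaller sets, even though its $L^2$ norm decays. The spectral gap dictates how fast the sets must shrink, and on a set of length $w$ the height can be multiplied by about $w^{-\alpha}$. For the spline estimate the initial error is the approximation error $k^{-p}$. For an arbitrary estimate it is a component of size about $n^{-p}$ that oscillates too fast to be seen in the data.

(b) The assumptions are symmetric in $X$ and $Y$, so the same rates apply to $\phi^*/\|\phi^*\|$.

(c) The lower bound holds with any number of predictors, since one may append independent uniform predictors to the distributions of Section 6b. We prove the matching upper bound only for one predictor.

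(d) The distributions in the negative results change with $n$, as is usual in minimax theory. We make no claim about the spline estimate for $2<q\le q^*$.

## 4. Two auxiliary results.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ on step functions. Put $K_N=\Pi K\Pi$, $R_N=\Pi R\Pi$ and $\delta_N=N^{-\min(p,1)}$. The operator $K_N$ has a symmetric nonnegative kernel, and $K_N1=1$. By (2.1), (2.2) and Assumption 3,
$$|R_Ng|\le K_N|g|+C\|g\|_1,\qquad \langle g,K_Ng\rangle\le\rho_2\|g\|^2+C\|g\|_1^2,\tag{4.1}$$
$$\|\Pi v-v\|_\infty\le c_0\delta_N\|v\|,\qquad v\in M^+.\tag{4.2}$$

The first result says that the spectral gap persists in $L^t$ for $t<q^*$.

**Theorem 4.1.** *If $2<t<q^*$, there are constants $\theta<1$ and $C$ such that*
$$\|(R_N/\rho)^jg\|_t\le C\theta^j\|g\|_t$$
*for all $j\ge0$ and all step functions $g$.*

Interpolation between $L^2$ and $L^\infty$ would give this only for $t<2\log\rho_2/\log\rho_1$. In the example above, that is about $3.1$ instead of $4$.

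**Theorem 4.2.** *Let $2<t<q^*$. There is a random optimal transformation $h^*$, not depending on $k$, with the following property. If $k\to\infty$ and $k=O(n^{1/(2p+1)})$, then $\tilde h_k-h^*=\Delta_1+\Delta_2$, where*
$$\|\Delta_1\|_q=O_P\big(k^{-p}+(k/n)^{1/2}\big)\quad(q<\infty),\qquad \|\Delta_1\|_\infty=O_P\big(k^{-p}+(k\log n/n)^{1/2}\big),$$
$$\|\Delta_2\|_t=O_P(\delta_N),\qquad \|\Delta_2\|_\infty=O_P\big(\min(k,n^\beta)^{1/t}\delta_N\big).$$

**Proof of Theorem 3.1(b).** Take $k=\lceil\psi_n^{-1/p}\rceil$, so that $\|\Delta_1\|_q=O_P(\psi_n)$. If $p\ge1/2$, then $k^{1/t}\delta_N=o((k/n)^{1/2})$, because $t>2$ and $N=n^{1-o(1)}$. This settles that case.

Let $p<1/2$, so that $\delta_N=n^{-p+o(1)}$. Choose $t\in(2,q^*)$ with $1/t<\alpha+\varepsilon/2$, and put $\eta_n=n^{\kappa/t}\delta_N\log n$. Suppose that a function $\Delta$ satisfies
$$\|\Delta\|_t=O_P(\delta_N),\qquad\|\Delta\|_\infty=O_P(\eta_n).\tag{4.3}$$
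Then Hölder's inequality gives
$$\|\Delta\|_q=O_P\big(n^{\kappa(1/t-1/q)_+}\delta_N\log n\big)=O_P(n^{-s+\varepsilon}).$$
If $\kappa=\beta$ or $\kappa\ge1/(2p+1)$, then $\Delta_2$ satisfies (4.3), and we take $\hat h=\tilde h_k$.

In the remaining case $\kappa=p/(p+\alpha)<1/(2p+1)$. Put $k'=\lceil n^\kappa\rceil$. Since $n^{-p\kappa}=n^{\kappa\alpha-p}$, Theorem 4.2 gives $\|\tilde h_{k'}-h^*\|_\infty=o_P(\eta_n)$. Let $\hat h(y)$ be the point of the interval $[\tilde h_{k'}(y)-\eta_n,\ \tilde h_{k'}(y)+\eta_n]$ nearest to $\tilde h_k(y)$. With probability tending to one, this interval contains $h^*(y)$ for all $y$. Then
$$|\hat h-h^*|\le\min(|\tilde h_k-h^*|,\,2\eta_n)\le|\Delta_1|+\min(|\Delta_2|,\,2\eta_n),$$
and the last term satisfies (4.3). □

## 5. Proofs of Theorems 4.1 and 4.2.

Put $\tau=\operatorname{arccosh}(1/\rho_2)$ and
$$\Lambda(t)=\rho_2\cosh\{(1-2/t)\tau\}.$$
This function increases on $[2,\infty)$, with $\Lambda(2)=\rho_2$ and $\Lambda(q^*)=\rho_1$.

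**Lemma 5.1.** *If $2<t<\infty$ and $u\ge0$ is bounded, then*
$$\langle u^{t-1},K_Nu\rangle\le\Lambda(t)\|u\|_t^t+C\|u\|_{t/2}^t .$$

**Proof.** Let $\sigma=1-2/t$, and define $\Phi$ on $[1,\infty)$ by $\Phi(\cosh x)=\cosh\sigma x$. Its derivative at $\cosh x$ is $\sigma\sinh(\sigma x)/\sinh x$. This decreases for $x>0$, because $x\coth x$ increases. So $\Phi$ is concave and lies below its tangent at $\cosh\tau$, say $\Phi(y)\le a_0+a_1y$. Here
$$a_0=\cosh\sigma\tau-\sigma\sinh(\sigma\tau)\coth\tau\ge0,\qquad a_0\rho_2+a_1=\rho_2\Phi(1/\rho_2)=\Lambda(t).$$
For $v,w>0$, take $x=(t/2)\log(v/w)$ and multiply the tangent inequality by $(vw)^{t/2}$. This gives
$$\tfrac12(v^{t-1}w+vw^{t-1})\le a_0(vw)^{t/2}+\tfrac12a_1(v^t+w^t),$$
which extends by continuity to $v,w\ge0$. Let $v$ and $w$ be the values of $u$ at two points, and integrate against the kernel of $K_N$. By symmetry and $K_N1=1$,
$$\langle u^{t-1},K_Nu\rangle\le a_0\langle u^{t/2},K_Nu^{t/2}\rangle+a_1\|u\|_t^t.$$
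Now apply the second inequality of (4.1) to $u^{t/2}$. □

**Proof of Theorem 4.1.** Fix $\varrho$ with $\Lambda(t)<\varrho<\rho_1$. For complex $\lambda$ with $|\lambda|=\varrho$, let $u=|(\lambda-R_N)^{-1}g|$. Since $\|R_N\|\le\rho_2<\varrho$, we have $\|u\|_1\le C\|g\|\le C\|g\|_t$. The first inequality of (4.1) also holds for complex functions, so
$$\varrho u\le K_Nu+C\|u\|_1+|g|.$$
Multiply by $u^{t-1}$, integrate and use Lemma 5.1:
$$\{\varrho-\Lambda(t)\}\|u\|_t^t\le C\|u\|_{t/2}^t+C\|g\|_t\|u\|_t^{t-1}.$$
By Hölder's inequality, $\|u\|_{t/2}\le\|u\|_1^{1/(t-1)}\|u\|_t^{1-1/(t-1)}$. So for $g\ne0$ the ratio $y=\|g\|_t/\|u\|_t$ satisfies $c\le y^{t/(t-1)}+y$.

It follows that the resolvent is uniformly bounded in $L^t$ on the circle $|\lambda|=\varrho$. The formula
$$R_N^j=\frac1{2\pi i}\oint_{|\lambda|=\varrho}\lambda^j(\lambda-R_N)^{-1}\,d\lambda$$
gives the theorem with $\theta=\varrho/\rho_1$. □

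Before proving Theorem 4.2 we make two reductions.

First, fix an optimal $h$. The variable $\langle h,W\rangle$ is centered normal with variance $\int_0^1(\int_y^1h\,dF_Y)^2dy$. By Assumption 3, $h$ has constant sign and $|h|\ge1/2$ on an interval of length at least $c$, so this variance is bounded below. Since $\|g_0-W\|_\infty=o_P(1)$, we get $\|g_0\|_\infty/\|Qg_0\|=O_P(1)$. Multiplying $g_0$ by a positive number does not change $\tilde h_k$. We may therefore condition on $W$ and assume that
$$\|Qg_0\|=1,\qquad\|g_0\|_\infty\le C .$$

Second, we condition on the cell of each $X_i$ in the odd batches and of each $Y_i$ in the even batches. Let $n_*=n_1/(2aN)$, which exceeds every power of $\log n$. By Chernoff's bound, outside an event of probability at most $JNe^{-n_*/4}$, every relevant cell $I$ contains at least $n_j\mu(I)/2\ge n_*$ observations of batch $j$, for every $j$. We assume this from now on.

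Put $D_j=\hat K_j-K_N$. It acts on step functions of $y$ for odd $j$, and of $x$ for even $j$.

**Lemma 5.2.** *Let $g$ be such a step function, determined by the batches before the $j$th. Conditionally on those batches:*

(a) *$E\exp\langle u,D_jg\rangle\le\exp(\|u\|^2\|g\|_\infty^2/n_j)$ for every nonrandom $u\in L^2(\mu)$;*

(b) *$E\|D_jg\|_{t'}\le C(\log n/n_*)^{1/2}\|g\|_{t'}$ for each fixed $2\le t'\le\infty$.*

**Proof.** On a cell $I$ with $n_{jI}$ observations, $D_jg$ is an average of $n_{jI}$ independent centered variables with range at most $2\|g\|_\infty$. Different cells are independent. Part (a) follows from Hoeffding's lemma and the bound $\sum_I(\int_Iu\,d\mu)^2/n_{jI}\le2\|u\|^2/n_j$.

For finite $t'$, the Marcinkiewicz–Zygmund inequality gives $E|D_jg|^{t'}\le Cn_*^{-t'/2}K_N|g|^{t'}$ pointwise, and we integrate this. For $t'=\infty$, use Hoeffding's inequality in each of the $N$ cells. □

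**Proof of Theorem 4.2.** Define $g_j=\rho^{-1}(\hat K_j-KQ_0)g_{j-1}$. Each $\hat K_j$ takes constants to constants, and so does $S_k$. Hence $\tilde h_k$ is the standardized version of $S_kg_J$. By (2.1),
$$g_j=\Pi v_j+\rho^{-1}(R_N+D_j)g_{j-1},\qquad v_j=\rho^{-1}KQg_{j-1}\in M^+.$$
Therefore $g_j=\Pi v_j+Z_j+B_j$, where $v_0=Z_0=0$, $B_0=g_0$ and
$$\rho Z_j=R_NZ_{j-1}+D_j(\Pi v_{j-1}+Z_{j-1}),\tag{5.1}$$
$$\rho B_j=R_NB_{j-1}+D_jB_{j-1}+R_N\Pi v_{j-1}.\tag{5.2}$$
By Lemma 5.2(b) and Markov's inequality, the following hold for all $j\le J$, except with probability $CJ^3(\log n/n_*)^{1/2}\to0$:
$$\|D_jg_{j-1}\|\le J^{-2}\|g_{j-1}\|,\qquad \|D_jB_{j-1}\|_{t'}\le J^{-2}\|B_{j-1}\|_{t'},\quad t'\in\{t,\infty\}.\tag{5.3}$$
We bound $v_j$ and $B_j$ on this event, and then turn to $Z_j$.

*The terms $v_j$.* Since $\|K_N-KQ_0\|\le\rho$, we have $\|g_j\|\le(1+CJ^{-2})\|g_{j-1}\|$. So $\|g_j\|\le C$ for $j\le J$. By (4.2), $\|Q\Pi-Q\|\le C\delta_N$. Together with $QR=0$ this gives
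$$\|Qg_j-v_j\|\le C(\delta_N+J^{-2}).$$
Now $\|v_1\|=1$ and $\|v_{j+1}\|=\|Qg_j\|$. Hence $1/2\le\|v_j\|\le2$ for $1\le j\le J$. As $J$ is even, $v_J\in M$. We take $h^*=v_J/\|v_J\|$, and define $h^*$ arbitrarily off the event (5.3).

*The terms $B_j$.* We have $R_N\Pi v_j=\Pi R(\Pi v_j-v_j)$. By (2.2) and (4.2), its supremum norm is at most $C\delta_N$. Iterating (5.2) and using Theorem 4.1,
$$\|B_j\|_t\le C\theta^j+C\sum_{i=1}^j\theta^{j-i}\big(J^{-2}\|B_{i-1}\|_t+\delta_N\big).$$
The right side, say $y_j$, satisfies $y_j\le(\theta+CJ^{-2})y_{j-1}+C\delta_N$. Since $J\ge\log^2n$,
$$\|B_j\|_t\le C\delta_N,\qquad J/2\le j\le J.\tag{5.4}$$

Suppose that $\beta<\infty$. The kernel of $K_N$ is at most $Cn^\beta$, so Jensen's inequality and (4.1) give $\|R_Ng\|_\infty\le Cn^{\beta/t}\|g\|_t$. By (5.2)–(5.4),
$$\|B_j\|_\infty\le Cn^{\beta/t}\delta_N+\tfrac12\|B_{j-1}\|_\infty,\qquad J/2<j\le J.$$
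Also $\|B_{J/2}\|_\infty\le CN$, by (5.4) and because $B_{J/2}$ is a step function. Hence
$$\|B_J\|_\infty\le Cn^{\beta/t}\delta_N.\tag{5.5}$$

*The terms $Z_j$.* Let $V_j=\Pi v_j+Z_j$ if this function is bounded by $2c_0+1$, and let $V_j=0$ otherwise. Put
$$Z_j'=\rho^{-1}\sum_{i=1}^j(R_N/\rho)^{j-i}D_iV_{i-1}.$$
Successive applications of Lemma 5.2(a) give, for nonrandom $u$,
$$E\exp\langle u,Z_j'\rangle\le\exp\Big\{C\|u\|^2\sum_{i=1}^j(\rho_2/\rho_1)^{2(j-i)}n_i^{-1}\Big\}.\tag{5.6}$$
The sum is at most $CJ^2/n$ for every $j$, and at most $C/n$ for $j=J$.

Taking $u$ to be multiples of $1_I/\mu(I)$ for the cells $I$, we get
$$\max_j\|Z'_j\|_\infty=O_P\big(J(N\log n/n)^{1/2}\big)=o_P(1).$$
When this maximum is at most one and all $\|v_j\|\le2$, induction in (5.1) shows that $Z_j=Z_j'$ for all $j$.

The kernel of $S_k$ is bounded by $Ck$, and it vanishes unless its arguments lie in the same interval. So $(S_kZ_J')(y)=\langle u_y,Z_J'\rangle$ with $\|u_y\|^2\le Ck$. By (5.6), this variable is sub-Gaussian with variance factor $Ck/n$. Integrating its moments gives $\|S_kZ_J\|_q=O_P((k/n)^{1/2})$ for finite $q$. The supremum of a piecewise polynomial is controlled by its values at $O(k)$ fixed points, so $\|S_kZ_J\|_\infty=O_P((k\log n/n)^{1/2})$.

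*Conclusion.* Write
$$S_kg_J-v_J=\big\{(S_kv_J-v_J)+S_k(\Pi v_J-v_J)+S_kZ_J\big\}+S_kB_J.$$
The operator $S_k$ is uniformly bounded on every $L^q$. The first two terms in braces are at most $Ck^{-p}$ and $C\delta_N=o(k^{-p})$ in supremum norm. So the expression in braces obeys the bounds claimed for $\Delta_1$. Since $\|S_kg\|_\infty\le Ck^{1/t}\|g\|_t$, (5.4) and (5.5) show that $S_kB_J$ obeys the bounds claimed for $\Delta_2$.

In particular, $\|S_kg_J-v_J\|=O_P(k^{-p}+(k/n)^{1/2})$. The final batch is independent of $g_J$ and $v_J$, and $v_J$ is bounded. So the sample mean and standard deviation of $S_kg_J$ differ from $0$ and $\|v_J\|$ by amounts of this same order. Standardization therefore preserves all four bounds. □

## 6a. A family of densities.

All densities below have uniform marginals, so norms are Lebesgue norms on $[0,1]$. We write $(u\otimes v)(y,x)=u(y)v(x)$ and $u\vee v=u\otimes v+v\otimes u$.

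Choose $z>0$ and a $C^\infty$ function $h_0$ supported in $(2z,1-z)$ such that
$$\int h_0=0,\qquad\int h_0^2=1,\qquad\rho_1\|h_0\|_\infty^2<1.$$
For small $z$ such a function is obtained by smoothing one with values $\pm(1-3z)^{-1/2}$. Put $c_*=\|h_0\|_{C^p}+1$.

Let $\xi$ be a $C^\infty$ function supported in $(0,1)$, with $\int\xi^2=1$, that is orthogonal to the polynomials of degree at most $\ell$. For an interval $I$, let $\xi_I$ be $\xi$ moved to $I$ by an affine change of argument. We shall use a standard fact: a sum of disjointly supported smooth bumps of fixed shape has $C^p$ norm at most a constant times the largest ratio (height)/(width)$^p$.

Fix $b<\rho_2/2$ and define $\alpha_b$ by
$$\operatorname{arccosh}\{\rho_1/(2b)\}=(1-2\alpha_b)\tau.$$
Then $\alpha_b\uparrow\alpha$ as $b\uparrow\rho_2/2$, and we take $b$ so large that $\alpha_b>0$. Fix also $\nu\in(2b/\rho_2,1)$. For an integer $m\ge1$, let
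$$A_j=\big(ze^{-2\tau(m-j+1)},\ ze^{-2\tau(m-j)}\big),\qquad0\le j\le m.$$
The length of $A_j$ is $w_j=w_me^{-2\tau(m-j)}$, and $w_m$ is a constant.

Let $\chi_j$ be functions that vanish off $A_j$, with $0\le\chi_j\le1$ and $\int\chi_j^2\ge\nu w_j$. Define
$$u_j^+=\chi_j/\|\chi_j\|,\qquad u_j^-(x)=u_j^+(1-x),\qquad e_j=(u_j^+-u_j^-)/\sqrt2,$$
$$G=b\sum_{j<m}\big(u_j^+\vee u_{j+1}^++u_j^-\vee u_{j+1}^-\big),\qquad v=1-G1,\qquad f_0=G+\frac{v\otimes v}{\int v}.$$
Here and below a kernel is identified with its integral operator.

We have $u_j^\pm\le(\nu w_j)^{-1/2}$ and $\int u_j^\pm\le w_j^{1/2}$. Hence
$$0\le G1\le\frac{b(e^\tau+e^{-\tau})}{\nu}=\frac{2b}{\rho_2\nu}<1.$$
So $f_0$ is a symmetric density with uniform marginals. It satisfies
$$\begin{aligned}&f_0\le C/w_0&&\text{everywhere},\\ &c\le f_0\le C&&\text{if at least one argument lies in }[z,1-z],\\ &f_0\ge1&&\text{if both arguments do.}\end{aligned}\tag{6.1}$$

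**Lemma 6.1.** *Let $e_{m+1},\dots,e_{m+l}$ be orthonormal, and orthogonal to $1$ and to all $u_j^\pm$. Let $\mathcal V$ be the span of $e_0,\dots,e_{m+l}$, and let $T=f_0+T_1$ with $T_1$ a symmetric kernel in $\mathcal V\otimes\mathcal V$. Then $T1=1$. The space $\mathcal V$ is invariant, and $T$ acts on it as $b\sum_{j<m}e_j\vee e_{j+1}+T_1$. On the orthogonal complement of $1$ and $\mathcal V$, the norm of $T$ is at most $2b$.*

**Proof.** The functions $1$ and $v$ are symmetric about $1/2$ and lie in the span of $1$ and the $u_j^\pm$. So both are orthogonal to $\mathcal V$. This gives the first two assertions.

On $\mathcal V^\perp$ we have $T=f_0$. This is the sum of $G$, whose norm is at most $2b$, and a nonnegative operator of rank one. It therefore has at most one eigenvalue outside $[-2b,2b]$, and that is the eigenvalue $1$ of the constants. □

If $T\ge0$ pointwise, then $T$ is a density with uniform marginals, and $U=T^2$ on centered functions.

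**Lemma 6.2.** *Fix $l\ge1$ and $0<b_0\le b$. Consider the symmetric tridiagonal matrix indexed by $0,\dots,m+l$ whose off-diagonal entries are, in order, $b$ ($m$ times), $b_0$ ($l-1$ times) and $\delta>0$. Its diagonal is zero, except for the last entry $\rho'$. Suppose that $m=O(\log n)$ and $\delta+|\rho'-\rho_1|=O(n^{-c})$.*

*Then its largest eigenvalue $\rho$ lies in $[\rho',\rho'+\delta]$, and the others lie in $[-2b,2b]$. The leading unit eigenvector $x$ can be taken positive, and*
$$x_{m+l}=1-O(\delta^2),\qquad x_j=O(\delta)\quad(j<m+l),\qquad x_j\asymp\delta w_j^{1/2-\alpha_b}\quad(j\le m).$$

**Proof.** The off-diagonal part has norm at most $2b$, and the diagonal part is nonnegative of rank one. So at most one eigenvalue lies outside $[-2b,2b]$. Clearly $\rho\ge\rho'$, and comparison with the matrix for $\delta=0$ gives $\rho\le\rho'+\delta<1$.

The Perron–Frobenius theorem gives $x>0$. The vector $x'=(x_0,\dots,x_{m+l-1})$ satisfies $(\rho-2b)\|x'\|\le\delta$, which proves the first two estimates. The eigenvalue equations in rows $m,\dots,m+l-1$ give $x_m\ge b_0^{l-1}\delta x_{m+l}$. Thus $x_m\asymp\delta$.

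The equations in rows $0,\dots,m-1$ give
$$x_j=x_m\frac{\sinh\{(j+1)\omega\}}{\sinh\{(m+1)\omega\}}\asymp\delta e^{-(m-j)\omega},\qquad\cosh\omega=\frac\rho{2b}.$$
Finally, $\omega=(1-2\alpha_b)\tau+O(n^{-c})$ and $m=O(\log n)$, so $e^{-(m-j)\omega}\asymp w_j^{1/2-\alpha_b}$. □

## 6b. The proof of Theorem 3.1(a).

It suffices to prove the bounds $c\psi_n$ and $n^{-s-\varepsilon}$ separately.

**The bound $c\psi_n$.** This is the classical argument. Divide $[z,2z]$ into $k=\lceil\psi_n^{-1/p}\rceil$ equal intervals $I$, and put
$$h_\omega=h_0+c_1k^{-p}\sum_I\omega_I\xi_I,\qquad f_\omega=1+\rho_1h_\omega\otimes h_0 .$$
For $q<\infty$, let $\omega$ range over a set of at least $2^{k/8}$ sign vectors with pairwise Hamming distances at least $k/8$. Such a set exists by the Varshamov–Gilbert lemma. For $q=\infty$, let $\omega$ range over the $k$ coordinate vectors. Let $H$ be the number of hypotheses.

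We have $c\le f_\omega\le2$, and the only nonzero eigenvalue of $U$ is $\rho_1^2\|h_\omega\|^2$. The norm $\|h_\omega\|$ is at least one, does not depend on $\omega$, and tends to one. So for small $c_1$ these distributions belong to $\mathcal F_n$. Their sets of optimal transformations $\{\pm h_\omega/\|h_\omega\|\}$ are at $L^q$ distance at least $cc_1k^{-p}$ from each other.

The Kullback–Leibler divergences between the laws of the samples are at most $Cc_1^2nk^{-2p}$ for $q<\infty$, and at most $Cc_1^2nk^{-2p-1}$ for $q=\infty$. For small $c_1$ they are at most $\frac14\log H$ in both cases. By Fano's inequality [see Tsybakov (2009), Chapter 2], every rule for identifying $\omega$ then has maximal error probability at least $3/4-\log2/\log H$. This proves the first bound.

**The bound $n^{-s-\varepsilon}$.** We may assume that $s<r$, so that $\kappa>0$ and $q>q^*$. Choose $0<\gamma<\kappa$, an integer $L$ and the constant $b$ so that
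$$p(1+2/L)-\gamma(\alpha_b-1/q)<s+\varepsilon.\tag{6.2}$$
Choose $m$ so that $w_0\asymp n^{-\gamma}$. Let the $\chi_j$ be affine copies of one smooth, compactly supported bump. Put
$$\bar N=\lceil n^{1+2/L}\rceil,\qquad\delta=\bar N^{-p}/\log n.$$

Divide $[z,2z]$ into $L$ equal layers, and each layer into $\bar N$ equal cells. Given a sign $\sigma_I$ for each cell $I$, define
$$e_{m+i}=(L/z)^{1/2}\sum_{I\subset\text{layer }i}\sigma_I\xi_I\quad(1\le i\le L),\qquad e_{m+L+1}=h_0,$$
$$f_{\pm,\sigma}=f_0+b_0\sum_{i=0}^{L-1}e_{m+i}\vee e_{m+i+1}\ \pm\ \delta\,e_{m+L}\vee h_0+\rho_1h_0\otimes h_0 .\tag{6.3}$$

*These densities belong to $\mathcal F_n$.* The functions $e_m,\dots,e_{m+L+1}$ have disjoint supports and are bounded uniformly in $n$. Each of the middle terms in (6.3) vanishes unless one argument lies in $[z,2z]$. The last term is smaller than one in absolute value, and it vanishes unless both arguments lie in $(2z,1-z)$. By (6.1), $0\le f_{\pm,\sigma}\le Cn^\gamma$ if the constant $b_0\le b$ is small enough. Since $\gamma<\beta$, Assumption 1 holds.

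Lemmas 6.1 and 6.2, with $l=L+1$ and $\rho'=\rho_1$, give Assumption 2. Reversing the sign of $\delta$ only reverses the signs of $x_0,\dots,x_{m+L}$. So the optimal transformation is, up to an overall sign,
$$h_{\pm,\sigma}=x_{m+L+1}h_0\pm\sum_{j\le m+L}x_je_j .$$
By symmetry this function is also $\phi^*/\|\phi^*\|$.

For its bumps on $A_j$ and on the mirror image of $A_j$, the ratio (height)/(width)$^p$ is at most
$$C\delta w_j^{-\alpha_b-p}\le C\delta n^{\gamma(\alpha+p)}\le C\delta n^p\to0.$$
For the bumps in the layers it is at most $C\delta\bar N^p\to0$. Hence $\|h_{\pm,\sigma}-h_0\|_{C^p}\to0$, and Assumption 3 holds.

*The two families are separated.* Restrict attention to the support of $e_0$, which has length at most $2w_0$. For all $\sigma$ and $\sigma'$,
$$\|h_{+,\sigma}-h_{-,\sigma'}\|_q\ge2x_0\|e_0\|_q\ge c\delta w_0^{1/q-\alpha_b}\ge2n^{-s-\varepsilon},$$
by (6.2). Also $\|h_{+,\sigma}+h_{-,\sigma'}\|_q\ge1$. So an estimate with loss smaller than $n^{-s-\varepsilon}$ determines the sign in (6.3).

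*The sign cannot be determined.* Let $P_\pm$ be the law of the sample when $\sigma$ is first drawn uniformly and the observations are then drawn from $f_{\pm,\sigma}$. We show that the total variation distance between $P_+$ and $P_-$ tends to zero.

Form a graph whose vertices are the $L\bar N$ cells and the two sets
$$\mathsf A=[0,z)\cup(1-z,1],\qquad\mathsf B=(2z,1-z].$$
Give $\mathsf A$ level $0$, the cells of layer $i$ level $i$, and $\mathsf B$ level $L+1$. Each observation whose coordinates lie in vertices of adjacent levels creates an edge between these vertices. Let $\mathcal E$ be the event that $\mathsf A$ is connected to $\mathsf B$.

A self-avoiding path from $\mathsf A$ to $\mathsf B$ passes through $j\ge L$ cells and uses $j+1$ distinct observations. The densities are bounded by a constant off $\mathsf A\times\mathsf A$. So a given observation creates a given edge with probability at most $C/\bar N^2$ if the edge joins two cells, and at most $C/\bar N$ if it is an end edge. Therefore
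$$P_\pm(\mathcal E)\le\sum_{j\ge L}(Cn)^{j+1}(L\bar N)^j\bar N^{-2j}=Cn\sum_{j\ge L}(CLn/\bar N)^j=O(1/n).$$

Now fix a sample outside $\mathcal E$. Let $\sigma'$ be obtained from $\sigma$ by reversing the signs of all cells connected to $\mathsf B$. We claim that $f_{+,\sigma}=f_{-,\sigma'}$ at every observation. There are four cases.

- At an observation that creates no edge, the density depends on none of the signs.
- At an edge between two cells, both signs or neither are reversed.
- At an edge containing $\mathsf A$, the sign of the cell is not reversed.
- At an edge containing $\mathsf B$, the sign of the cell is reversed, which cancels the change from $+\delta$ to $-\delta$.

The map $\sigma\mapsto\sigma'$ is a bijection. So the densities of $P_+$ and $P_-$ agree outside $\mathcal E$, and their total variation distance is $O(1/n)$. Every test between them has maximal error probability at least $1/2-O(1/n)$. This proves the second bound. □

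## 6c. The proof of Theorem 3.2.

We construct a density whose optimal transformation vanishes on the sets $A_j$, although the solution of the spline problem has a peak there.

Choose $\gamma'$ with $\gamma<\gamma'<\min(\beta,2r,1-2r)$, and then $b$ so that
$$\gamma'(\alpha_b-1/q)>\gamma(\alpha-1/q).\tag{6.4}$$
Choose $m$ so that $w_0\asymp n^{-\gamma'}$. Since $k\asymp n^{1-2r}$, we have $kw_0\to\infty$. Let $\chi_j$ be the sum of the normalized B-splines whose supports lie in $A_j$. It equals one on $A_j$ except within $C/k$ of the endpoints, so it meets the requirements of Section 6a. The space $\mathcal S$ is invariant under reflection about $1/2$, so it contains $v$ and all the $u_j^\pm$.

Let $\zeta$ be the sum of the $\xi_I$ over the knot intervals $I\subset[z,2z]$, scaled to have norm one. It is bounded and orthogonal to $\mathcal S$, and $\|\zeta\|_{C^p}\le Ck^p$. With $\vartheta=k^{-p}/\log n$, put
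$$h=h_0\cos\vartheta-\zeta\sin\vartheta,\qquad\bar h=h_0\sin\vartheta+\zeta\cos\vartheta,$$
$$T=f_0+b_0\,e_m\vee\bar h+\rho_1h\otimes h .$$
For small $b_0\le b$, (6.1) shows that $0\le T\le Cn^{\gamma'}$. Let $F_n$ have density $T$.

Apply Lemma 6.1 with $e_{m+1}=\bar h$ and $e_{m+2}=h$. It shows that $Th=\rho_1h$ and that the other eigenvalues on centered functions lie in $[-2b,2b]$. Also $\|h-h_0\|_{C^p}\to0$. Thus $F_n\in\mathcal F_n$, its optimal transformations are $\pm h$, and $\langle h,e_0\rangle=0$.

*The population spline problem.* Let $P_{\mathcal S}$ be the orthogonal projection on $\mathcal S$. Some spline is uniformly within $C/k$ of $h_0$, and $\|g\|_\infty\le Ck^{1/2}\|g\|$ on $\mathcal S$. Hence $\|P_{\mathcal S}h_0-h_0\|\le C/k$ and $\|P_{\mathcal S}h_0\|_\infty\le C$.

The function $h_1=P_{\mathcal S}h_0/\|P_{\mathcal S}h_0\|$ is orthogonal to $1$ and to all $u_j^\pm$, because these lie in $\mathcal S$ and are orthogonal to $h_0$. Moreover,
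$$T_k=P_{\mathcal S}TP_{\mathcal S}=f_0+\delta\,e_m\vee h_1+\rho'h_1\otimes h_1,$$
where
$$\delta=b_0\|P_{\mathcal S}h_0\|\sin\vartheta\asymp n^{-r}/\log n,\qquad\rho'=\rho_1\|P_{\mathcal S}h_0\|^2\cos^2\vartheta.$$

Apply Lemmas 6.1 and 6.2 with $l=1$. On centered functions, $T_k$ has a simple eigenvalue $\rho_{(k)}\to\rho_1$, and its other eigenvalues lie in $[-2b,2b]$. The unit eigenfunction $h_{(k)}$ satisfies
$$x_0=\langle h_{(k)},e_0\rangle\asymp\delta w_0^{1/2-\alpha_b},\qquad\|h_{(k)}\|_\infty\le C+C\delta w_0^{-\alpha_b}\le C.\tag{6.5}$$
The last inequality uses $\gamma'\alpha_b<r$.

*The sample problem.* On $\mathcal S\oplus\mathcal S$, define symmetric operators $\hat A$ and $\hat\Gamma$ by the quadratic forms
$$(g_1,g_2)\mapsto\frac2n\sum_ig_1(Y_i)g_2(X_i),\qquad(g_1,g_2)\mapsto\frac1n\sum_i\{g_1^2(Y_i)+g_2^2(X_i)\}.$$
Their expectations are $A:(g_1,g_2)\mapsto(T_kg_2,T_kg_1)$ and the identity. The operator $A$ has the simple eigenvalues $\pm1$ and $\pm\rho_{(k)}$, and the rest lie in $[-2b,2b]$. Its eigenvector for $\rho_{(k)}$ is $\boldsymbol\theta=(h_{(k)},h_{(k)})$.

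We use the matrix Bernstein inequality [Tropp (2012)]. For independent centered symmetric $D\times D$ matrices $\Xi_i$ with $\|\Xi_i\|\le R_0$ and $\|\sum E\Xi_i^2\|\le\sigma^2$, it states that
$$P\Big\{\Big\|\sum\Xi_i\Big\|\ge x\Big\}\le2D\exp\Big\{-\frac{x^2}{2\sigma^2+2R_0x/3}\Big\}.$$
Evaluate an orthonormal basis of $\mathcal S$ at $Y_i$ and at $X_i$, and stack the two vectors. The result has squared length at most $Ck$, and its second moment matrix has norm at most $2$. Applying the inequality to the centered outer products, with $R_0=Ck$ and $\sigma^2=Cnk$, gives
$$\|\hat A-A\|+\|\hat\Gamma-I\|=O_P(\varepsilon_n),\qquad\varepsilon_n=(k\log n/n)^{1/2}.$$

Let $\hat{\boldsymbol\theta}$ consist of $\hat h_k$ and of $\hat\phi_k$ scaled to sample variance one. Then $\hat A\hat{\boldsymbol\theta}=\hat\rho\,\hat\Gamma\hat{\boldsymbol\theta}$, where $\hat\rho$ is the second largest eigenvalue of $\hat\Gamma^{-1/2}\hat A\hat\Gamma^{-1/2}$. The largest is $1$ and belongs to the constants. Weyl's inequality gives $\hat\rho-\rho_{(k)}=O_P(\varepsilon_n)$. We have the identity
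$$(\rho_{(k)}-A)\hat{\boldsymbol\theta}=\{(\hat A-A)-\rho_{(k)}(\hat\Gamma-I)\}\hat{\boldsymbol\theta}-(\hat\rho-\rho_{(k)})\hat\Gamma\hat{\boldsymbol\theta}.\tag{6.6}$$
Its right side is $O_P(\varepsilon_n)$. By the spectral gap, $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|=O_P(\varepsilon_n)$ after a choice of sign.

We need a better bound in the direction $e_0$. The vector $\mathbf e=(e_0,0)-\frac12x_0\boldsymbol\theta$ is orthogonal to $\boldsymbol\theta$. So there is a nonrandom $\mathbf u\perp\boldsymbol\theta$ with $(\rho_{(k)}-A)\mathbf u=\mathbf e$ and $\|\mathbf u\|\le C$. Take the inner product of (6.6) with $\mathbf u$. Since $\langle\mathbf u,\hat\Gamma\hat{\boldsymbol\theta}\rangle=O_P(\varepsilon_n)$,
$$\langle\mathbf e,\hat{\boldsymbol\theta}\rangle=\big\langle\mathbf u,\{(\hat A-A)-\rho_{(k)}(\hat\Gamma-I)\}\boldsymbol\theta\big\rangle+O_P(\varepsilon_n^2).$$
The first term on the right is an average of $n$ independent centered variables, each with variance at most $C\|\mathbf u\|^2\|h_{(k)}\|_\infty^2\le C$. Hence
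$$\langle e_0,\hat h_k\rangle=x_0\{1+o_P(1)\}+O_P(n^{-1/2}+n^{-2r}\log n).$$
By (6.5), $x_0\ge cn^{-r-\gamma'/2}/\log n$. This dominates the remainder, because $\gamma'<\min(1-2r,2r)$. So $|\langle e_0,\hat h_k\rangle|\ge x_0/2$ with probability tending to one.

Finally, $e_0$ is orthogonal to $h$, and its norm in the space conjugate to $L^q$ is at most $(2w_0)^{1/2-1/q}$. On the same event, Hölder's inequality gives
$$d_q(\hat h_k)\ge cx_0w_0^{1/q-1/2}\ge c\,n^{-r+\gamma'(\alpha_b-1/q)}/\log n.$$
The theorem follows from (6.4). □
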